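\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Resale Bubbles, Prospect Theory and Transaction Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
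\maketitle

\begin{abstract}
An indivisible asset is passed along an unlimited pool of identical speculators. They hold the same beliefs, cannot sell short, make one round trip each and fix their exit rule when they buy. Assuming that information arrives continuously, we bound the minimal equilibrium price from both sides. Under a flat fee and any monotone, law-invariant preference which is continuous from below, the price is at most the exponential certainty equivalent of the payoff at a critical coefficient. Up to a constant, it is at least the one at any smaller coefficient. Under proportional costs and Tversky--Kahneman preferences, analogous bounds hold with $L^\beta$ norms, and the critical exponent does not depend on the flat fee. For these preferences, without probability weighting or at the standard estimates, no flat fee alone gives a lognormal payoff a finite price, while every proportional tax does. With probability weighting, a positive aspiration level and a small flat fee, the critical coefficient is asymptotically an entropy of the weighting function divided by the fee.
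\end{abstract}

\section{Introduction}

Transaction taxes are often proposed as a way to cool a speculative market. Whether they work depends on why people speculate. Prospect Theory \cite{TK} offers one answer: outcomes are judged against a reference point, and a person who is behind that point seeks risk. Tse and Zheng \cite{TZ} solve the problem of such an agent who buys and later sells an indivisible asset at a cost. They show that flat and proportional costs act differently, and that a higher entry fee can bring a purchase forward. They also find numerically that the agent may buy an asset with negative drift. In their model the price is an exogenous geometric Brownian motion. A regulator, however, is concerned with the price itself, and in a speculative market one agent's exit is another agent's entry.

In this paper we let the speculators set the price. An asset pays $F\ge0$ at a terminal date and cannot be sold short. An unlimited pool of identical agents compete to hold it for one round trip each, and a buyer fixes his exit rule at the time of purchase. The price is the most that a newcomer would pay, given the prices at which he can resell. There is no disagreement about probabilities. Trade takes place because an owner who has made a gain or a loss no longer has the risk attitude of a newcomer. We study the smallest equilibrium price $P$, for an arbitrary payoff and an arbitrary filtration in which all martingales are continuous.

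Our main finding is that such a market behaves like a single expected utility maximizer, even if none of its members is one. Suppose first that the only cost is a flat fee. For every monotone, law-invariant preference which is continuous from below, there is a critical coefficient $\kappa^*$. When it is finite,
\[
\frac1\kappa\log\E\bigl[e^{\kappa F}\bigr]-K_\kappa\;\le\;P_0\;\le\;\frac1{\kappa^*}\log\E\bigl[e^{\kappa^*F}\bigr]\qquad\text{for all }\kappa<\kappa^*.
\]
Neither $\kappa^*$ nor $K_\kappa$ depends on the payoff, the horizon or the filtration (Theorem \ref{thm:flat}). Under proportional costs and the piecewise power utility of \cite{TK}, with weighting functions that obey power bounds, exponential moments are replaced by $L^\beta$ norms with a critical exponent $\beta^*$ (Theorem \ref{thm:prop}). Both numbers come from a static problem about one trade. If the agents also have a positive aspiration level and underweight some probability of loss, then
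\[
\kappa^*\sim\frac{\cH}{\Psi}\quad\text{as the flat fee }\Psi\downarrow0,\qquad \cH=\int_0^1\hat w'(u)\log\hat w'(u)\,du,
\]
where $\hat w$ is the smallest concave majorant of the dual of the weighting function for losses. The curvature of the utility and the degree of loss aversion drop out. For bounded payoffs the same law covers any mixture of small flat and proportional costs (Theorem \ref{thm:small}).

These results separate the two policy instruments. Take the piecewise power utility, either without probability weighting or with the estimates of \cite{TK}. Then no flat fee on its own gives a lognormal payoff a finite price, whereas every proportional tax does. Without weighting, the overpricing stays bounded as the horizon grows exactly when the tax reaches a threshold which already appears in \cite{TZ}. With the estimated weighting, it grows exponentially at every tax rate (Corollary \ref{cor:logn}).

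The equilibrium is a fixed point of a nonlinear optimal stopping problem with no concavity and no Markov structure, and we do not solve it explicitly. The upper bounds come from a martingale comparison. For the lower bounds, each speculator uses a Skorokhod embedding to carve the same gamble out of the flow of news. The asset may mature before his gamble is complete. The point of the argument is that a single discount on the price insures all successive owners against this event, so the error does not grow with the number of trades.

Our notion of equilibrium and its construction by iteration are those of Harrison and Kreps \cite{HK}, whose traders are risk-neutral and disagree. In that tradition, Scheinkman and Xiong \cite{SX} find that a transaction tax has a limited effect on the size of a bubble, and Muhle-Karbe and Nutz \cite{MN} identify the equilibrium with an uncertain volatility price. The closest preference-based models are those of Barberis and Xiong \cite{BX} and Ingersoll and Jin \cite{IJ}. There, identical realization utility investors trade with each other, and an indifference condition fixes the drift of a geometric Brownian motion. We impose no form on the price or the payoff. Barberis and Huang \cite{BH} obtain overpricing from probability weighting in a single period. The appetite of Prospect Theory agents for unfair gambles is studied by Azevedo and Gottlieb \cite{AG} and Ebert and Strack \cite{ES}.

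A second related literature concerns iterated risk evaluations. Kupper and Schachermayer \cite{KS} show that law invariance and time consistency single out the entropic risk measures. Our preferences need not be time consistent, and the entropic form is produced by resale. Madan et al.\ \cite{MPS} iterate distortions on a deterministic grid and rescale them to obtain a limit. Here the distortion is fixed, and the dates are chosen by the agents at a cost. Dillenberger \cite{Di} shows that gradual resolution can drive the value of a lottery towards its worst outcome, which mirrors our frictionless case. The use of embeddings under probability weighting is due to Xu and Zhou \cite{XZ}; see also Henderson et al.\ \cite{HHT}. Passing to a concave majorant is a standard device in quantile optimization, as in Xia and Zhou \cite{XiaZ}.

Section \ref{sec:prob} describes the model and Section \ref{sec:method} develops the comparison methods. The main results are in Section \ref{sec:main} and their policy implications in Section \ref{sec:comp}. Section \ref{sec:ext} treats some extensions, and Section \ref{sec:conc} concludes. The more technical proofs are in the appendix.

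\section{Problem description}\label{sec:prob}

We work on a space $(\Omega,\cF,\{\cF_t\}_{0\le t\le T},\PP)$ under the usual conditions, with $0<T<\infty$ and $\cF_0$ trivial. Information arrives continuously, in the sense that every martingale has a continuous version. A Brownian filtration of any dimension qualifies. Let $\cT$ be the set of stopping times with values in $[0,T]$.

One indivisible asset pays an $\cF_T$-measurable amount $F\in[0,\infty)$ at time $T$. The interest rate is zero, and there are no short sales and no budget constraints. Costs are as in \cite{TZ}. A purchase at price $p$ costs $\lambda p+\Psi$ and a sale brings in $\gamma p$, where $0<\gamma\le1\le\lambda$ and $\Psi\ge0$. Redemption counts as a sale at price $F$. We write $\xi:=\lambda/\gamma$.

A \emph{gamble} is a bounded random variable $X$ on any probability space, and $\min X$, $\max X$ are its essential bounds. A \emph{preference} is described by the amount $\cC(X)\in\mathbb R$ that a speculator is willing to pay for $X$. It depends only on the law of $X$ and satisfies, for all gambles:
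\begin{enumerate}
\item[(C1)] $\cC(0)=0$ and $\cC(X+x)=\cC(X)+x$ for $x\in\mathbb R$;
\item[(C2)] if $X\le Y$, then $\cC(X)\le\cC(Y)$;
\item[(C3)] if $X_n\uparrow X$, then $\cC(X_n)\uparrow\cC(X)$.
\end{enumerate}
Condition (C1) says that the agent cares about his net profit. For $X$ with values in $[0,\infty]$ we set $\cC(X):=\sup_n\cC(X\wedge n)$. The three properties carry over.

The leading example uses the utility of \cite{TK},
\[
U(x)=\begin{cases}x^\alpha,&x>0;\\-k|x|^\alpha,&x\le0,\end{cases}\qquad 0<\alpha<1,\quad k>1.
\]
Let $w_+$ and $w_-$ be increasing homeomorphisms of $[0,1]$, and put $w(u):=1-w_-(1-u)$. We assume that for some $A<\infty$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:W}
\max\{w_+(u),w_-(u),w(u)\}\le Au^\delta,\qquad 0\le u\le1.
\end{equation}
The value of a gamble is
\[
\cV(X):=\cV_+(X^+)-k\cV_-(X^-),\qquad \cV_\pm(Y):=\int_0^\infty w_\pm\bigl(\PP[Y^\alpha>y]\bigr)\,dy.
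\]
An agent with aspiration level $R\ge0$ obtains $U(-R)$ by staying out of the market. His willingness to pay $\cC_R(X)$ is the solution $h$ of
\begin{equation}\label{eq:CR}
\cV(X-h-R)=U(-R).
\end{equation}
The left side is continuous and strictly decreasing in $h$, monotone in $X$, and continuous under bounded convergence. Hence $\cC_R$ is well defined and satisfies (C1)--(C3). We call it a \emph{Cumulative Prospect Theory (CPT) preference}. The case $w_\pm(u)=u$, where $\cV(X)=\E[U(X)]$, is the \emph{PT preference} of \cite{TZ}. The estimates of \cite{TK} are $\alpha=0.88$, $k=2.25$ and weights $u^d/(u^d+(1-u)^d)^{1/d}$, with $d=0.61$ for gains and $d=0.69$ for losses. They satisfy \eqref{eq:W}. From \eqref{eq:CR},
\begin{equation}\label{eq:hom}
\cC_0(sX)=s\,\cC_0(X)\quad(s>0),\qquad \cC_R(X)\ge\cC_0(X)-R.
\end{equation}

A newcomer who will resell at the random price $Q\ge0$ bids
\[
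\cB(Q):=\frac{(\cC(\gamma Q)-\Psi)^+}{\lambda}.
\]
We write $\cB_\tau(Q)$ and $\cC_\tau(Q)$ when the conditional law given $\cF_\tau$ is used. These are measurable. Indeed, if laws on $[0,\infty]$ converge weakly, their quantile functions satisfy $\inf_{j\ge n}q_j\uparrow q$ almost everywhere, so $\cC$ is weakly lower semicontinuous by (C2) and (C3).

\begin{definition}
A \emph{price system} is a family $(P_\tau)_{\tau\in\cT}$ of $[0,\infty]$-valued random variables such that $P_\tau$ is $\cF_\tau$-measurable, $P_T=F$, and $P_\tau=P_{\tau'}$ a.s.\ on $\{\tau=\tau'\}$. It is an \emph{equilibrium} if for every $\tau\in\cT$,
\begin{equation}\label{eq:eq}
P_\tau=\esssup_{\nu\in\cT:\,\nu\ge\tau}\cB_\tau(P_\nu)\qquad\text{on }\{\tau<T\}.
\end{equation}
\end{definition}

At a lower price every newcomer would strictly prefer to buy, and at a higher price nobody would buy. A zero price means that there is no positive bid.

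\begin{remark}
In \eqref{eq:eq} the buyer evaluates his exit rule at the time of purchase. For a PT agent this is no restriction, because his exit problem is time consistent. In general we assume that he can commit to the rule, as in \cite{XZ,HHT}.
\end{remark}

We use the notation
\[
\cE_\kappa(X\mid\cF_\tau):=\frac1\kappa\log\E\bigl[e^{\kappa X}\mid\cF_\tau\bigr],\qquad \|X\|_{\beta,\tau}:=\E\bigl[|X|^\beta\mid\cF_\tau\bigr]^{1/\beta},
\]
where $\cE_0$ is the conditional expectation. The unconditional versions are $\cE_\kappa(X)$ and $\|X\|_\beta$. For a gamble they are continuous and nondecreasing in $\kappa\in\mathbb R$ and $\beta>0$. A positive $\kappa$ means risk seeking.

\section{The solution methods}\label{sec:method}

We first construct the equilibrium. We then give two comparison results, each of which turns an inequality for a single trade into a bound on the price.

\subsection{Construction of the equilibrium}

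For a price system $P$, let $(\Gamma P)_\tau$ be the right side of \eqref{eq:eq} on $\{\tau<T\}$, and $F$ on $\{\tau=T\}$. Put $P^0_\tau:=F\mathbf 1_{\{\tau=T\}}$ and $P^{n+1}:=\Gamma P^n$. Thus $P^n$ is the price when at most $n$ further purchases are allowed.

\begin{lemma}\label{lem:exist}
The sequence $P^n$ increases to the smallest equilibrium $P$. If $F\le L<\infty$, then $P\le L$. If also $\lambda>\gamma$, then $P$ is the only bounded equilibrium and $P-P^n\le L\xi^{-n}$.
\end{lemma}

\begin{proof}
Let $E=\{\tau=\tau'\}$ and $\nu\ge\tau$. Then $\nu\mathbf 1_E+T\mathbf 1_{E^c}$ is a stopping time after $\tau'$ which gives the same bid on $E$. So $\Gamma$ maps price systems to price systems. It is monotone by (C2) and commutes with increasing limits by (C3). As $P^0$ is the smallest price system, the first claim follows. The second holds because $Q\le L$ implies $\cB(Q)\le L$. Finally, (C1) and (C2) show that $\Gamma$ has Lipschitz constant $1/\xi$ in the uniform norm.
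\end{proof}

From now on $P$ is this smallest equilibrium, so our lower bounds apply to all equilibria. The statement $P_0=\infty$ means that there is no finite one. The next result, proved in the appendix, links \eqref{eq:eq} to the entry and exit problem of \cite{TZ}. It is not used in the later proofs.

\begin{proposition}\label{prop:clear}
Assume a PT preference, $F$ bounded, $\lambda>\gamma$ and $\Psi>0$. Then $P$ is given by an adapted process which is continuous on $[0,T)$, and
\begin{equation}\label{eq:TZ}
\sup_{\tau\le\nu}\E\Bigl[U\bigl((\gamma P_\nu-\lambda P_\tau-\Psi)\mathbf 1_{\{\tau<T\}}-R\bigr)\Bigr]=U(-R).
\end{equation}
If $P_0>0$, there are stopping times $0=\tau_0\le\tau_1\le\cdots$, a.s.\ equal to $T$ from some index on, such that each pair $(\tau_i,\tau_{i+1})$ attains the supremum.
\end{proposition}

In this case the asset has an owner at all times, it changes hands finitely often, and every owner times both trades optimally.

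\subsection{Comparison from above}

\begin{lemma}\label{lem:up}
Let $F\le L\le\infty$, and let $\phi:[0,\infty)\to\mathbb R$ be continuous and nondecreasing, with $\phi(\infty):=\sup\phi$. Suppose that $\phi(\cB(Q))\le\E[\phi(Q)]$ for every gamble $Q$ with values in $[0,L]$. Then $\phi(P_\tau)\le\E[\phi(F)\mid\cF_\tau]$ for all $\tau\in\cT$.
\end{lemma}

\begin{proof}
By truncation the hypothesis extends to unbounded $Q$. The conclusion holds for $P^0$. If it holds for $P^n$, then for $\nu\ge\tau$,
\[
\phi\bigl(\cB_\tau(P^n_\nu)\bigr)\le\E[\phi(P^n_\nu)\mid\cF_\tau]\le\E[\phi(F)\mid\cF_\tau].
\]
An essential supremum is a countable supremum, and $\phi$ commutes with these. So the conclusion holds for $P^{n+1}$, and in the limit for $P$.
\end{proof}

\subsection{Comparison from below}

The first lemma says that a speculator can produce any gamble of the right cost, unless the asset matures first.

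\begin{lemma}\label{lem:embed}
Let $G$ be bounded and $\cF_T$-measurable, $\kappa\in\mathbb R$ and $V_t:=\cE_\kappa(G\mid\cF_t)$. Let $X$ be a gamble with $\cE_\kappa(X)=0$, and let $\tau\in\cT$. Then there is $\nu\in\cT$ with $\nu\ge\tau$ and, on an extension of the space, a copy $\tilde X$ of $X$ independent of $\cF_\tau$, such that
\[
V_\nu-V_\tau=\tilde X\ \text{ on }\{\nu<T\},\qquad V_\nu-V_\tau\ge\min X\ \text{ a.s.}
\]
\end{lemma}

\begin{proof}
For $\kappa\ne0$ put $M_t=e^{\kappa(V_t-V_\tau)}$, $t\ge\tau$, and $Z=e^{\kappa X}$. For $\kappa=0$ put $M_t=V_t-V_\tau$ and $Z=X$. Then $M$ is a continuous martingale started at $\E[Z]$. Continue it after $T$ with an independent Brownian motion. By the Dambis--Dubins--Schwarz theorem, it is a time change of a Brownian motion $W$ which starts at $\E[Z]$ and is independent of $\cF_\tau$.

Let $b(x)=\E[Z\mid Z\ge x]$, with $b(x)=x$ if $\PP[Z\ge x]=0$. By the theorem of Az\'ema and Yor \cite{AY}, at the first time that $\max_{s\le t}W_s\ge b(W_t)$ the position of $W$ has the law of $Z$. Moreover, the stopped process is uniformly integrable, so it stays in $[\min Z,\max Z]$. This rule commutes with the time change. Let $\rho$ be the resulting time for $M$, and define $\tilde X$ from $M_\rho$ by inverting the map $X\mapsto Z$. Then $\nu=\rho\wedge T$ has the stated properties.
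\end{proof}

\begin{lemma}\label{lem:low}
Let $g:\mathbb R\to[0,\infty)$ be nondecreasing and zero near $-\infty$. Let $Y$ be a gamble with $\cE_\kappa(Y)<0$, and put $K:=\max Y-\min Y$. Let $G$ be bounded and $\cF_T$-measurable with $g(G+K)\le F$. If
\begin{equation}\label{eq:step}
\cB\bigl(g(y+Y)\bigr)\ge g(y)\qquad\text{for all }y\le\max G,
\end{equation}
then $P_\tau\ge g(\cE_\kappa(G\mid\cF_\tau))$ for all $\tau\in\cT$.
\end{lemma}

\begin{proof}
Put $V_t=\cE_\kappa(G\mid\cF_t)$ and $\eta=-\cE_\kappa(Y)>0$. For $d\ge0$, let $S(d)$ be the statement that $P_\tau\ge g(V_\tau-d)$ for all $\tau$. Since $V$ is bounded, $S(n\eta)$ holds for large integers $n$. It therefore suffices to show that $S(d+\eta)$ implies $S(d)$.

Fix $\tau$. On $\{\tau=T\}$ we have $P_\tau=F\ge g(G-d)$. On $\{\tau<T\}$ apply Lemma \ref{lem:embed} to $X=Y+\eta$, and write $\tilde Y=\tilde X-\eta$. If $\nu<T$, then $S(d+\eta)$ gives
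\[
P_\nu\ge g(V_\nu-d-\eta)=g(V_\tau-d+\tilde Y).
\]
If $\nu=T$, then $G=V_\nu\ge V_\tau+\min Y$, and so
\[
P_\nu=F\ge g(G+K)\ge g(V_\tau+\max Y)\ge g(V_\tau-d+\tilde Y).
\]
The same bound holds in both cases, and $\tilde Y$ is independent of $\cF_\tau$. By \eqref{eq:eq}, (C2) and \eqref{eq:step} at $y=V_\tau-d$, we obtain $P_\tau\ge\cB_\tau(P_\nu)\ge g(V_\tau-d)$.
\end{proof}

Only first-order stochastic dominance is used in this proof. This is why the preference need not be concave or linear in probabilities.

\section{Main results}\label{sec:main}

All constants in this section are independent of $F$, $T$, $\tau$ and the filtration. We begin with a flat fee. Define
\begin{equation}\label{eq:kappa}
\kappa^*:=\sup\bigl\{\kappa\in\mathbb R:\ \cC(X)-\Psi>\cE_\kappa(X)\text{ for some gamble }X\bigr\}\in[-\infty,\infty].
\end{equation}
By continuity and monotonicity of $\cE_\kappa$, the set in \eqref{eq:kappa} is exactly $(-\infty,\kappa^*)$.

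\begin{theorem}\label{thm:flat}
Suppose $\lambda=\gamma=1$, and let $\cC$ be any preference satisfying (C1)--(C3).
\begin{enumerate}
\item For every real $\kappa\ge\kappa^*$, we have $P_\tau\le\cE_\kappa(F\mid\cF_\tau)$.
\item For every real $\kappa<\kappa^*$, there is $K<\infty$ such that $P_\tau\ge\cE_\kappa(F\mid\cF_\tau)-K$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\kappa\ge\kappa^*$, then $\cB(Q)\le\cE_\kappa(Q)$ for every gamble $Q\ge0$. Apply Lemma \ref{lem:up} with $\phi(p)=e^{\kappa p}/\kappa$, or with $\phi(p)=p$ if $\kappa=0$.

If $\kappa<\kappa^*$, then by (C1) there is a gamble $Y$ with $\cC(Y)=\Psi$ and $\cE_\kappa(Y)<0$. For $g(y)=y^+$ we have $\cB(g(y+Y))\ge(y+\cC(Y)-\Psi)^+=g(y)$. Apply Lemma \ref{lem:low} with $G=(F\wedge n)-K$ and let $n\to\infty$.
\end{proof}

The theorem contains a dichotomy. If no gamble has $\cC(X)-\Psi>\E[X]$, then $\kappa^*\le0$ and no asset is priced above its expected payoff. If even one gamble does, then $\kappa^*>0$, and every payoff without exponential moments has an infinite price.

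We turn to proportional costs and a CPT preference. Define
\begin{equation}\label{eq:beta}
\beta^*:=\sup\bigl\{\beta>0:\ \cC_0(Z)>\xi\|Z\|_\beta\text{ for some gamble }Z\ge0\bigr\}.
\end{equation}
The set is exactly $(0,\beta^*)$. Neither $\Psi$ nor $R$ enters this definition.

\begin{theorem}\label{thm:prop}
Assume a CPT preference and $\lambda>\gamma$. Then $0<\beta^*<\infty$. For every $\beta\in(0,\beta^*)$ there are constants $a>0$ and $C<\infty$ such that
\begin{equation}\label{eq:prop}
a\|F\|_{\beta,\tau}-\frac{\Psi+R}{\lambda-\gamma}\;\le\;P_\tau\;\le\;C\bigl(1+\|F\|_{\beta^*,\tau}\bigr).
\end{equation}
For a PT preference with $\beta^*>1$ one may take $\beta=\beta^*$. In that case $P_0<\infty$ if and only if $\E[F^{\beta^*}]<\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: the exponent.} Let $Z$ be the indicator of an event of probability $1/2$. Then $\cC_0(Z)>0$, while $\|Z\|_\beta\to0$ as $\beta\downarrow0$. So $\beta^*>0$. Next put $\bar\xi=(1+\xi)/2$. If $Z\ge0$ and $\|Z\|_\beta\le1$, Markov's inequality gives
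\begin{equation}\label{eq:loss}
k\cV_-\bigl((\xi-Z)^+\bigr)\ge d_\beta:=k(\xi-\bar\xi)^\alpha w_-\bigl(1-\bar\xi^{-\beta}\bigr)>0.
\end{equation}
By \eqref{eq:W} it also gives $\cV_+((Z-\xi)^+)\le A\alpha\int_\xi^\infty z^{-\beta\delta}(z-\xi)^{\alpha-1}dz$. As $\beta\to\infty$ this integral tends to zero and $d_\beta$ increases. Hence for large $\beta$ all such $Z$ have $\cC_0(Z)<\xi$, and $\beta^*<\infty$.

\emph{Step 2: the lower bound.} Take $Z$ as in \eqref{eq:beta}. After adding a small constant and rescaling, we may assume $\min Z>0$, $\cC_0(Z)=\xi$ and $\|Z\|_\beta<1$. Then $Y=\log Z$ is a gamble with $\cE_\beta(Y)<0$. Let $m>(\Psi+R)/(\lambda-\gamma)$ and $g(y)=(e^y-m)^+$. By \eqref{eq:hom},
\[
\cC_R\bigl(\gamma g(y+Y)\bigr)\ge\gamma e^y\cC_0(Z)-\gamma m-R\ge\lambda(e^y-m)+\Psi,
\]
which gives \eqref{eq:step}. Lemma \ref{lem:low} with $G=\log((F\wedge n)+m)-K$ yields $P_\tau\ge e^{-K}\|F\wedge n\|_{\beta,\tau}-m$. Letting $n$ increase and $m$ decrease proves the bound, with $a=\min Z/\max Z$.

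\emph{Step 3: the upper bound.} In the last two steps write $\beta=\beta^*$. Put $\theta=\min\{\alpha,\beta/2\}$, $r=1-\theta/\beta$ and
\begin{equation}\label{eq:J}
J(z):=r(z^\beta-1)-(z^{\beta-\theta}-1),\qquad z\ge0.
\end{equation}
Lemma \ref{lem:gap} in the appendix provides $c_0,C_0,\rho_0>0$ such that, for $0\le\rho\le\rho_0$ and every gamble $Z\ge0$,
\begin{equation}\label{eq:gap}
\cV(Z-\xi)\ge-\rho\quad\Longrightarrow\quad\E[Z^\beta]\ge1-C_0\rho\ \text{ and }\ \E[J(Z)]\ge c_0.
\end{equation}
Let $R'=k(R/\gamma)^\alpha$ and $D=\max\{1,R'/\rho_0,C_0R'/c_0\}$. Define $\phi_0(p)=p^\beta-Dp^{\beta-\theta}$. Its positive part $\phi$ is continuous and nondecreasing, and we check the hypothesis of Lemma \ref{lem:up} for it.

Let $p=\cB(Q)$. If $p^\theta\le D$, then $\phi(p)=0$ and there is nothing to prove. Otherwise put $t=Dp^{-\theta}<1$ and $Z=Q/p$. We have $\cV(\gamma Q-\lambda p-\Psi-R)=-kR^\alpha$, and so
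\[
\cV(Z-\xi)\ge-R'p^{-\alpha}\ge-R'p^{-\theta}\ge-\rho_0.
\]
By \eqref{eq:gap},
\[
\frac{\E[\phi_0(Q)]-\phi_0(p)}{p^\beta}=(1-rt)\bigl(\E[Z^\beta]-1\bigr)+t\,\E[J(Z)]\ge(c_0D-C_0R')p^{-\theta}\ge0.
\]
Thus $\phi(p)\le\E[\phi(Q)]$, and Lemma \ref{lem:up} gives $\phi(P_\tau)\le\E[F^\beta\mid\cF_\tau]$. Since $\phi(p)\ge p^\beta/2$ when $p^\theta\ge2D$, the upper bound follows.

\emph{Step 4: the critical exponent.} Assume a PT preference and $\beta>1$. Let $\hat u$ be the smallest concave majorant of $u(x)=U(x^{1/\beta}-\xi)$ on $[0,\infty)$. It is nondecreasing, and $\hat u(1)\le0$ by \eqref{eq:beta}. Choose $1<\beta_n\uparrow\beta$ and gambles $Z_n\ge0$ with $\|Z_n\|_{\beta_n}=1$ and $\E[U(Z_n-\xi)]>0$. Their laws are tight, and the variables $U(Z_n-\xi)$ are uniformly integrable because $\alpha<1$. A weak limit $Z_\infty$ has $\E[Z_\infty^\beta]\le1$ and $\E[U(Z_\infty-\xi)]\ge0$. Jensen's inequality now gives $\hat u(1)=0>u(1)$.

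Let $(x_1,x_2)$ be the component of $\{x>0:\hat u(x)>u(x)\}$ which contains $1$. On it $\hat u$ is affine. We have $x_2<\infty$, because $u$ is unbounded and $\hat u(x)\le x^{\alpha/\beta}$. We have $x_1>0$, because $\hat u(0+)=u(0)$ and $u'(0+)=\infty$. Let $Z^\beta$ take the values $x_1,x_2$ with mean one. Then $\min Z>0$, $\cC_0(Z)=\xi$, and $\|Z\|_{\beta'}<1$ for every $\beta'<\beta$. Step 2 therefore applies to all $\beta'<\beta$ with the same $a$. Let $\beta'\uparrow\beta$.
\end{proof}

The gamble in Step 4 is a stop-loss and take-profit rule of the kind found by Henderson \cite{He} for an asset with negative drift. The exponent has the same meaning as $\beta=1-2\mu/\sigma^2$ in \cite{TZ}: when $\E[F^\beta]<\infty$, the $\beta$-th power of the process $\|F\|_{\beta,t}$ is a martingale. What was a parameter of the asset is now set by the preference and the tax.

Our last main result evaluates the market's appetite for risk when costs are small. Let $\hat w$ be the smallest concave majorant of $w$ on $[0,1]$, and define
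\[
\cH:=\int_0^1\hat w'(u)\log\hat w'(u)\,du.
\]
The function $\hat w'$ is a probability density, and $\hat w'(u)\le\hat w(u)/u\le Au^{\delta-1}$ by \eqref{eq:W}. Hence $0\le\cH<\infty$. Moreover, $\cH>0$ if and only if $w_-(u)<u$ for some $u$, which is the case for the estimates of \cite{TK}.

Put $\eps:=\lambda-\gamma$. An immediate round trip at price $p$ costs $\psi(p):=\eps p+\Psi$. We measure prices in units of this cost by means of
\[
\ell(p):=\begin{cases}p/\Psi,&\eps=0;\\ \eps^{-1}\log(\eps p+\Psi),&\eps>0.\end{cases}
\]
Let $e_\eps(y):=(e^{\eps y}-1)/\eps$ and $e_0(y):=y$, so that $e_\eps(y)\ge y$. If $\psi(p)>0$ and $\ell(Q)=\ell(p)+Y$, the profit from buying at $p$ and selling at $Q$ is
\begin{equation}\label{eq:profit}
\gamma Q-\lambda p-\Psi=\psi(p)\bigl(\gamma e_\eps(Y)-1\bigr).
\end{equation}
The following lemma, proved in the appendix, decides which of these profits are acceptable.

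\begin{lemma}\label{lem:small}
Assume a CPT preference with $R>0$, and let $0<h_1<\cH<h_2$. There are $s_0>0$ and a gamble $Y_1$ with $\cE_{h_1}(Y_1)<0$ such that, whenever $0<s\le s_0$, $0\le\eps\le s_0$ and $1-\eps\le\gamma\le1$:
\begin{enumerate}
\item $\cC_R\bigl(s(\gamma Y_1-1)\bigr)\ge0$;
\item $\cC_R\bigl(s(\gamma e_\eps(Y)-1)\bigr)<0$ for every gamble $Y$ with $\cE_{h_2}(Y)\le0$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:small}
Assume a CPT preference with $R>0$, and let $0<h_1<\cH<h_2$. There are $s_0>0$ and $K<\infty$, depending only on the preference and on $h_1,h_2$, with the following property. If $F\le L$ and $0<\eps(1+L)+\Psi<s_0$, then
\begin{equation}\label{eq:small}
\cE_{h_1}\bigl(\ell(F)\mid\cF_\tau\bigr)-K\;\le\;\ell(P_\tau)\;\le\;\cE_{h_2}\bigl(\ell(F)\mid\cF_\tau\bigr).
\end{equation}
If $\eps=0$ and $0<\Psi<s_0$, no bound on $F$ is needed. For $\eps=0$ we also have $\Psi\kappa^*\to\cH$ as $\Psi\downarrow0$.
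\end{theorem}

\begin{proof}
When $\eps=0$ we allow $L=\infty$ below. In all cases $\psi(p)\le s_0$ for finite $p\le L$.

For the upper bound take $\phi=e^{h_2\ell}$. Let $Q$ be a gamble in $[0,L]$ and $p=\cB(Q)\le L$. If $p=0$, then $\phi(p)\le\E[\phi(Q)]$ trivially. If $p>0$, then $\cC_R(\gamma(Q+t)-\lambda p-\Psi)\ge0$ for $t>0$. By \eqref{eq:profit} and Lemma \ref{lem:small}(2), the gamble $Y=\ell(Q+t)-\ell(p)$ has $\cE_{h_2}(Y)>0$. This says that $\phi(p)<\E[\phi(Q+t)]$. Let $t\downarrow0$ and apply Lemma \ref{lem:up}.

For the lower bound, suppose first that $\Psi>0$. Then $\ell$ maps $\{p\in\mathbb R:\psi(p)>0\}$ onto $\mathbb R$, and $g=(\ell^{-1})^+$ vanishes near $-\infty$. If $0<p=g(y)\le L$, then \eqref{eq:profit} gives
\[
\gamma g(y+Y_1)-\lambda p-\Psi\ge\psi(p)(\gamma Y_1-1).
\]
So \eqref{eq:step} holds by Lemma \ref{lem:small}(1). Apply Lemma \ref{lem:low} with $G=\ell(F\wedge n)-K$ and let $n\to\infty$. If $\Psi=0$, the price is at least the price under a small positive fee, since $\cB$ decreases in the fee. Let that fee tend to zero.

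Finally, for $\eps=0$ and $s=\Psi$, the two parts of Lemma \ref{lem:small} give $h_1/\Psi\le\kappa^*\le h_2/\Psi$.
\end{proof}

With a positive aspiration level, a small trade stays in the domain of losses, where $U$ is smooth. This is why $\alpha$, $k$ and $w_+$ do not appear in $\cH$. Informally, each owner tilts the probabilities by an amount whose relative entropy is $\cH$, and pays one round-trip cost for doing so. The tilts of successive owners multiply. Their product is the exponential tilt in \eqref{eq:small}.

\section{Comparative statics of the equilibrium price}\label{sec:comp}

Let $c>1$ be the unique solution of $\alpha c(c-1)^{\alpha-1}=(c-1)^\alpha+k$, and put
\[
\xi_c:=\frac\alpha k(c-1)^{\alpha-1}.
\]
In \cite[Section 4]{TZ}, this is the cost ratio above which an agent refuses to buy a driftless asset at high prices. For their parameters $\alpha=0.5$ and $k=2.25$ it is about $1.047$.

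\begin{proposition}\label{prop:comp}
\leavevmode
\begin{enumerate}
\item For any preference, $P$ is nonincreasing in $\lambda$ and $\Psi$ and nondecreasing in $\gamma$.
\item For a PT preference, $\xi_c>1$, and $\beta^*>1$ if and only if $\xi<\xi_c$.
\item For a CPT preference with $w_+(u)\ge a_0u^d$ on $[0,1]$, where $a_0>0$ and $0<d<\alpha$, we have $\beta^*\ge\alpha/d>1$ for every $\xi$.
\item For the preferences in (2) and (3), $\beta^*\to\infty$ as $\xi\downarrow1$, and $\kappa^*>0$ for all $\Psi\ge0$ and $R\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The bid $\cB$ has these monotonicity properties, and they pass to each $P^n$.

(2) The equation for $c$ says that the tangent to $z\mapsto U(z-1)$ at $c$ passes through $(0,-k)$. This function is strictly concave on $[1,\infty)$ and convex on $[0,1]$. Hence $U(z-1)\le k(\xi_cz-1)$ for $z\ge0$, with equality only at $0$ and $c$. Taking $z=1$ gives $\xi_c>1$. If $Z\ge0$ and $\cC_0(Z)=1$, then $\E[Z]\ge1/\xi_c$, with equality for a gamble on $\{0,c\}$. So the maximum of $\cC_0(Z)/\E[Z]$ is $\xi_c$, and the claim follows from \eqref{eq:beta}.

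(3) Let $\beta<\alpha/d$, and let $Z$ equal $z$ with probability $z^{-\beta}$ and zero otherwise. Then $\|Z\|_\beta=1$, and $\cV(Z-\xi)\ge a_0z^{-\beta d}(z-\xi)^\alpha-k\xi^\alpha>0$ for large $z$.

(4) By (2) or (3), and (C1), there is a gamble $X$ with $\E[X]=0<\cC_0(X)$. For fixed $\beta$ and small $t>0$ we have $\cC_0(1+tX)=1+t\cC_0(X)$ and $\|1+tX\|_\beta=1+O(t^2)$. Hence $\beta<\beta^*$ when $\xi$ is close to one. For large $s$, \eqref{eq:hom} gives $\cC_R(sX)-\Psi>0=\cE_0(sX)$, so $\kappa^*>0$.
\end{proof}

The estimates of \cite{TK} fall under (3), with $\alpha/d>1.44$. In the following examples $B$ is a Brownian motion in the given filtration and $f,\sigma>0$.

\begin{corollary}\label{cor:logn}
Let $F=f\exp(\sigma B_T-\sigma^2T/2)$, and take a preference as in Proposition \ref{prop:comp}(2) or (3).
\begin{enumerate}
\item If $\lambda=\gamma=1$, then $P_0=\infty$ for every $\Psi\ge0$.
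\item If $\lambda>\gamma$, then $P_0<\infty$. If $\beta^*\le1$, it is bounded in $T$. If $\beta^*>1$, then
\[
\lim_{T\to\infty}\frac1T\log\frac{P_0}{\E[F]}=\frac{(\beta^*-1)\sigma^2}{2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\cE_\kappa(F)=\infty$ for all $\kappa>0$, and $\|F\|_\beta=fe^{(\beta-1)\sigma^2T/2}$. Apply Proposition \ref{prop:comp}(4) and Theorems \ref{thm:flat} and \ref{thm:prop}.
\end{proof}

A higher entry fee can trigger an individual purchase at a given price \cite{TZ}, but it never raises the equilibrium price. Its weakness is a different one. A speculator can choose a gamble large enough to absorb the fee, and the same gamble can then be repeated at every higher price. A proportional tax forces the gambles to grow with the price, so far fewer of them fit into a given rise. Only the proportional tax affects the growth rate of the bubble.

\begin{corollary}\label{cor:gauss}
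Assume a CPT preference with $R>0$ and $\cH>0$, and let $\lambda=\gamma=1$.
\begin{enumerate}
\item If $\Psi=0$, then $P_0=\esssup F$ for every payoff.
\item If $F=(f+\sigma B_T)^+$, then as $\Psi\to0$ and $\Psi/(\sigma\sqrt T)\to0$,
\[
P_0-f\sim\frac{\cH\sigma^2T}{2\Psi}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $0<\Psi<s_0$, \eqref{eq:small} reads $\cE_{h_1/\Psi}(F)-K\Psi\le P_0\le\cE_{h_2/\Psi}(F)$. The left side tends to $\esssup F$ as $\Psi\downarrow0$. With Proposition \ref{prop:comp}(1) and Lemma \ref{lem:exist}, this gives (1). In (2) we have $e^{\kappa(f+\sigma B_T)}\le e^{\kappa F}\le1+e^{\kappa(f+\sigma B_T)}$ for $\kappa>0$, so that
\begin{equation}\label{eq:gauss}
0\le\cE_\kappa(F)-f-\frac{\kappa\sigma^2T}2\le\frac{\log2}\kappa.
\end{equation}
The claim follows because $h_1$ and $h_2$ can be taken arbitrarily close to $\cH$.
\end{proof}

In this regime, halving the fee doubles the bubble. A payoff whose variance is only of the order of the fee is already overpriced by an amount of order one.

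\section{Extensions}\label{sec:ext}

\subsection{A limited number of speculators}

Without costs, the bubble is limited by the number of purchases allowed. The same entropy governs its size. The proof is in the appendix.

\begin{theorem}\label{thm:sqrt}
Assume a CPT preference with $R>0$ and $\cH>0$. Let $\lambda=\gamma=1$, $\Psi=0$ and $F=(f+\sigma B_T)^+$. Then
\[
P^n_0-f\sim\sigma\sqrt{2\cH nT}\qquad\text{as }n\to\infty.
\]
\end{theorem}

A fee can only lower $P^n$. So for fixed $f$, $\sigma$ and $T$, at least of order $\Psi^{-2}$ purchases must be allowed in order to reach any fixed fraction of the bubble in Corollary \ref{cor:gauss}(2).

\subsection{Heterogeneous speculators}

Suppose there are finitely many types $\cC^1,\dots,\cC^m$, each in unlimited supply. The highest bid is described by $\max_j\cC^j$, which again satisfies (C1)--(C3). Theorem \ref{thm:flat} applies, and by \eqref{eq:kappa} the critical coefficient is the largest of the individual ones. Types with $\cC^j(X)\le\E[X]$ have nonpositive coefficients. Their presence therefore leaves a positive $\kappa^*$ unchanged.

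\subsection{Information that arrives in lumps}

Lemma \ref{lem:up} does not use continuity of martingales, so all our upper bounds hold in any filtration. The lower bounds can fail. If $\cF_t$ is trivial for $t<T$, then $P_0=\cB(F)$, which is finite for a PT preference and a lognormal payoff. The timing of disclosure can thus be a substitute for a tax.

\section{Concluding remarks}\label{sec:conc}

We have studied a market in which one-shot speculators buy from and sell to each other under continuous information. Its price is governed by one number, computed from a single trade. Under a flat fee this is a coefficient of absolute risk seeking, for any preference satisfying (C1)--(C3). Under a proportional tax and a CPT preference it is the exponent of a norm, which no flat fee can change.

Some questions are left open. We prove the lower bound at the critical value itself only for a PT preference with $1<\xi<\xi_c$. Elsewhere it is proved for each subcritical value, with a constant that depends on that value. A chain of exactly optimal owners is constructed only in the setting of Proposition \ref{prop:clear}, and in general the supremum in \eqref{eq:eq} may not be attained.

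The infinite prices of Corollary \ref{cor:logn} arise with an unlimited pool and no budget constraints, and it would be useful to know how wealth limits truncate them. It would also be interesting to replace commitment by sophisticated agents who foresee their own changes of plan.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:clear}}

Call a bounded adapted process $Y$ \emph{regular} if it is continuous on $[0,T)$ and has a left limit $Y_{T-}\le Y_T$. Put $N_t=\E[Y_T\mid\cF_t]$. Then $Y\vee N$ is continuous on $[0,T]$ and has the same Snell envelope $S$ as $Y$. For a bounded continuous reward, the first contact with the Snell envelope after a given stopping time is optimal, and the increasing process in the Doob--Meyer decomposition is continuous \cite[Appendix D]{KSh}. As all martingales are continuous, so is $S$.

Let $F\le L$, and suppose that $P^n$ is given by a regular process, as $P^0$ is. For $h\in[0,L]$ let $S^h$ be the Snell envelope of $U(\gamma P^n-h-R)$. There are constants $c_1,c_2>0$ with
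\[
c_1(h'-h)\le S^h-S^{h'}\le c_2(h'-h)^\alpha\qquad(h<h'),
\]
and $S^0\ge U(-R)\ge S^L$. Hence $S^h_t$ has a version jointly continuous in $(t,h)$, and the equation $S^h_t=U(-R)$ has a unique root $H_t$. This root is continuous in $t$, with $H_T=\gamma F$. Comparison with rational $h$ shows that $H_\tau=\esssup_{\nu\ge\tau}\cC_\tau(\gamma P^n_\nu)$. So $P^{n+1}_t=(H_t-\Psi)^+/\lambda$ for $t<T$, and $P^{n+1}$ is regular. By the uniform convergence in Lemma \ref{lem:exist}, $P$ is regular. From now on $H$ is the root process built from $P$.

On $\{\tau<T\}$ we have $\cC_\tau(\gamma P_\nu)\le\lambda P_\tau+\Psi$, and the choice $\tau=T$ yields $U(-R)$. This proves \eqref{eq:TZ}.

Suppose $\tau_i$ has been constructed with $P_{\tau_i}>0$ on $\{\tau_i<T\}$. On that event $H_{\tau_i}=\lambda P_{\tau_i}+\Psi$. The reward $Y_t=U(\gamma P_t-H_{t\wedge\tau_i}-R)$ is regular, and its Snell envelope equals $U(-R)$ at $\tau_i$. Let $\rho$ be the first time from $\tau_i$ on at which $S=Y\vee N$. Set $\tau_{i+1}=\rho$ if $Y_\rho>N_\rho$, and $\tau_{i+1}=T$ otherwise. Then $\E[Y_{\tau_{i+1}}\mid\cF_{\tau_i}]=U(-R)$, so the pair is optimal. Since $F\ge0$, the inequality $Y_\rho>N_\rho$ forces $P_\rho>0$, and the construction continues.

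On $\{\tau_i<T\}$, the profit of this trade is at most $L$ and its conditional expected utility is $U(-R)$. It therefore exceeds $-\Psi/2$ with conditional probability at least a fixed positive constant. When it does, $P_{\tau_{i+1}}\ge P_{\tau_i}+\Psi/2$. On the event that $\tau_i<T$ for all $i$, this happens infinitely often by the conditional Borel--Cantelli lemma. But $P_{\tau_i}$ converges there because $P$ is regular. So that event is null. \qed

\subsection{The estimate used in Theorem \ref{thm:prop}}

\begin{lemma}\label{lem:gap}
Assume a CPT preference and $\xi>1$. Let $\beta=\beta^*$ and let $J$ be given by \eqref{eq:J}. Then \eqref{eq:gap} holds for some $c_0,C_0,\rho_0>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:beta},
\begin{equation}\label{eq:crit}
\cC_0(Z)\le\xi\|Z\|_\beta\qquad\text{for every gamble }Z\ge0.
\end{equation}
For the first conclusion we may assume $\|Z\|_\beta\le1$ and $\rho\le d_\beta/2$. For $s\in(0,1]$ we have $(s\xi-Z)^+\le s(\xi-Z)^+$ and $(Z-s\xi)^+\ge(Z-\xi)^+$. By \eqref{eq:loss},
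\[
\cV(Z-s\xi)\ge\cV(Z-\xi)+(1-s^\alpha)d_\beta\ge-\rho+(1-s^\alpha)d_\beta.
\]
Choose $s^\alpha=1-\rho/d_\beta$. Then $\cC_0(Z)\ge s\xi$, and \eqref{eq:crit} gives $\E[Z^\beta]\ge(1-\rho/d_\beta)^{\beta/\alpha}\ge1-C_0\rho$.

If the second conclusion failed for all $c_0$ and $\rho_0$, there would be gambles $Z_n\ge0$ with $\liminf\cV(Z_n-\xi)\ge0$ and $\E[J(Z_n)]\to0$. The function $J$ is continuous, positive except at $1$, and asymptotic to $rz^\beta$. Hence $Z_n\to1$ in probability, and $W_n=(Z_n-\xi)^+$ satisfies $h_n:=\xi\|W_n\|_\beta\to0$. By \eqref{eq:crit} we have $\cV(W_n-h_n)\le0$, so $\cV_+((W_n-h_n)^+)\le kh_n^\alpha$. Subadditivity of $x^\alpha$ then gives $\cV_+(W_n)\le(1+k)h_n^\alpha\to0$. It follows that $\cV(Z_n-\xi)\to-k(\xi-1)^\alpha<0$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:small}}

For a gamble $X$, let $q_X$ be the nonincreasing function on $(0,1)$ with the same law, and define
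\[
\cD(X):=\int_0^1q_X(u)\,dw(u).
\]
This functional is monotone, positively homogeneous and commutes with the addition of constants.

\emph{Step 1: an entropy formula.} We claim that
\begin{equation}\label{eq:DV}
\sup_X\bigl\{\cD(X)-\log\E[e^X]\bigr\}=\cH.
\end{equation}
For bounded nonincreasing $q$, integration by parts gives
\[
\int q\,d\hat w-\int q\,dw=\int(\hat w-w)\,d(-q)\ge0,
\]
with equality if $q$ is constant on each component of $\{\hat w>w\}$. Jensen's inequality for the density $\hat w'$ gives $\int q\,d\hat w\le\cH+\log\int_0^1e^{q}du$. So the supremum is at most $\cH$. Conversely, let $q_n$ be $\log\hat w'$ truncated to $[-n,n]$. It is nonincreasing and constant on those components. By dominated convergence, $\int q_n\,dw=\int q_n\,d\hat w\to\cH$ and $\int_0^1 e^{q_n}du\to1$. This proves \eqref{eq:DV}.

\emph{Step 2: small gambles.} If $|X|\le N$ and $sN<R$, then $\cV(sX-R)=\int_0^1U(sq_X-R)\,dw$. Since $U$ is smooth near $-R$, we have, uniformly in $|X|\le N$ as $s\downarrow0$,
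\begin{equation}\label{eq:lin}
\frac{\cV(sX-R)-U(-R)}{sU'(-R)}=\cD(X)+O(s),\qquad \cC_R(sX)=s\cD(X)+O(s^2).
\end{equation}
The second formula is the first applied to $X-\cC_R(sX)/s$, which is bounded by $2N$.

By \eqref{eq:DV} and a shift, there is a gamble $X$ with $\log\E[e^X]<0$ and $\cD(X)>h_1$. Put $Y_1=X/h_1$. Then $\cE_{h_1}(Y_1)<0$ and $\cD(Y_1)>1$. Part (1) follows from \eqref{eq:lin}.

\emph{Step 3: all gambles.} Let $\cE_{h_2}(Y)\le0$ and $X=\gamma e_\eps(Y)-1$. For $x\ge1$, Markov's inequality gives $\PP[X>x]\le(1+\eps x)^{-h_2/\eps}$, read as $e^{-h_2x}$ when $\eps=0$. This bound increases with $\eps$. So for $\eps\le\delta h_2/3$, by \eqref{eq:W}, both $w_+(\PP[X>x])$ and $w(\PP[X>x])$ are at most $C_1x^{-3}$. Here $C_1$, and $C_2$ below, depend only on the preference and on $h_2$.

For any gamble $W$,
\[
\cV(W)=\int_0^\infty w_+(\PP[W>x])U'(x)\,dx-\int_{-\infty}^0\bigl(1-w(\PP[W>x])\bigr)U'(x)\,dx.
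\]
Let $N\ge1$ and let $X^N$ be $X$ truncated to $[-N,N]$. Truncation from below raises the value, and the effect of truncation from above can be read from this formula. We obtain
\[
\cV(sX-R)-\cV(sX^N-R)\le C_1\int_{sN}^\infty(s/y)^3U'(y-R)\,dy\le C_2U'(-R)\bigl(sN^{-2}+s^3\bigr),
\]
where the integral is split at $y=R/2$.

Fix $N$. As $\eps\to0$, the truncation of $\gamma e_\eps(y)-1$ converges to that of $y-1$ uniformly in $y\in\mathbb R$. Hence $X^N\le\max\{Y,1-N\}-1+o(1)$. Applying \eqref{eq:DV} to $h_2\max\{Y,1-N\}$ gives
\[
\cD(X^N)\le\frac{\cH+\log(1+e^{h_2(1-N)})}{h_2}-1+o(1).
\]
Together with \eqref{eq:lin}, this shows that
\[
\frac{\cV(sX-R)-U(-R)}{sU'(-R)}\le\frac{\cH}{h_2}-1+\frac{e^{h_2(1-N)}}{h_2}+\frac{C_2}{N^2}+o(1)
\]
as $s,\eps\to0$, uniformly in $Y$. Since $\cH<h_2$, the right side is negative once $N$ is chosen large and then $s_0$ small. This proves part (2). \qed

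\subsection{Proof of Theorem \ref{thm:sqrt}}

\emph{Upper bound.} Let $h_2>\cH$. By Lemma \ref{lem:small}(2) with $\eps=0$, every gamble satisfies $\cC_R(X)\le s+\cE_{h_2/s}(X)$ for $0<s\le s_0$. Induction as in Lemma \ref{lem:up} gives $P^n_\tau\le ns+\cE_{h_2/s}(F\mid\cF_\tau)$. Take $s=\sigma\sqrt{h_2T/(2n)}$. By \eqref{eq:gauss},
\[
P^n_0\le f+\sigma\sqrt{2h_2nT}+o(1).
\]

\emph{Lower bound.} Let $0<h<\cH$. By \eqref{eq:DV} there is a gamble $X$ with $\E[e^X]=1$ and $\cD(X)>h$. Let $W$ be a standard Brownian motion, and embed $e^X$ in $e^{W_t-t/2}$ by the Az\'ema--Yor rule. The stopping time is finite, because this martingale tends to zero and $e^X$ is bounded away from zero. Cap it at a large constant $N$. By bounded convergence we obtain a stopping time $\rho\le N$ for which $X':=W_\rho-\rho/2$ is bounded and $\cD(X')>h$.

Write $S_t=f+\sigma B_t$ and $v_t=\sigma^2(T-t)$. We claim that there is $b_0$ with the following property. If $b\ge b_0$, $C\ge0$ and
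\begin{equation}\label{eq:ind}
P^n_\tau\ge S_\tau+b\sqrt{v_\tau}-C\qquad\text{for all }\tau,
\end{equation}
then \eqref{eq:ind} also holds with $n+1$ and $b+h/b$ in place of $n$ and $b$.

On $\{\tau=T\}$ this is clear. On $\{\tau<T\}$ put $s=\sqrt{v_\tau}/b$ and
\[
W_t=\frac{S_{\tau+s^2t/\sigma^2}-S_\tau}{s},\qquad 0\le t\le b^2.
\]
Given $\cF_\tau$, this is a standard Brownian motion. If $b_0^2\ge N$, then $\nu=\tau+s^2\rho/\sigma^2$ belongs to $\cT$, and $v_\nu=s^2(b^2-\rho)$. Using $\sqrt{1-x}\ge1-x/2-x^2$ on $[0,1]$, we get from \eqref{eq:ind} that
\[
P^n_\nu\ge S_\tau+b\sqrt{v_\tau}-C+s\bigl(X'-N^2/b^2\bigr).
\]
Since $s\le\sigma\sqrt T/b_0$, \eqref{eq:lin} shows that $\cC_R(s(X'-N^2/b^2))\ge sh$ if $b_0$ is large. As $sh=(h/b)\sqrt{v_\tau}$, the claim follows.

It remains to start the induction. Let $\Delta$ have the law of $\sigma|B_T|$. By \eqref{eq:W}, $\cV_-(\Delta)<\infty$. So there is $C'\ge R$ such that, for all $x\ge0$,
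\[
\cV\bigl(C'-R-(\Delta\wedge x)\bigr)\ge\cV_+\bigl((C'-R-\Delta)^+\bigr)-k\cV_-(\Delta)\ge0.
\]
Thus $\cC_R(-(\Delta\wedge x))\ge-C'$. On $\{S_\tau\ge0\}$, the conditional law of $F$ dominates the law of $x-(\Delta\wedge x)$ at $x=S_\tau$. Holding to maturity therefore gives $P^1_\tau\ge S_\tau-C'$, which is trivial on $\{S_\tau<0\}$. Hence \eqref{eq:ind} holds for $n=1$, with $b_1=b_0$ and $C=C'+b_0\sigma\sqrt T$.

The recursion $b_{n+1}=b_n+h/b_n$ gives $b_n^2\ge2h(n-1)$, and so
\[
P^n_0\ge f+\sigma\sqrt{2h(n-1)T}-C.
\]
Letting $h\uparrow\cH$ and $h_2\downarrow\cH$ completes the proof. \qed

\end{document}
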